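\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newenvironment{proof}{\noindent\textit{Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\one}{\mathbf{1}}

\title{\Large\bf The Rank Convergence of HITS Can Be Far Slower Than Conjectured}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\begin{minipage}[c]{0.91\textwidth}
\textbf{Abstract.} On graphs with $N$ nodes and degree at most $g$, HITS needs $g^{\Theta(N^2)}$ iterations in the worst case to identify $h$ of the top $k$ nodes, or $\Theta(N^2\log g)$ matrix multiplications with repeated squaring. We prove this for every fixed $\varepsilon>0$, all large $N$, all $4\le g\le N$, and all $1\le h\le k$ with $2k-h\le(1-\varepsilon)N$. The lower bound is attained on disconnected undirected graphs. It improves the $h^{\Omega(Nh/k)}$ bound of Peserico and Pretto and disproves their conjecture that the worst case is $g^{\Theta(Nh/k)}$.
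\end{minipage}
\end{center}

\section{\large HITS}
\label{sec:hits}

The HITS algorithm of Kleinberg~\cite{K99} was designed to find authoritative web pages from the links between them, and it can be run on any directed graph. It gives each node two scores. A node is a good \emph{authority} if good hubs point to it, and a good \emph{hub} if it points to good authorities. If $A$ is the adjacency matrix, the authority vector $a$ and the hub vector $b$ evolve by
\[
b^{(0)}=\one,\qquad a^{(t)}=A^Tb^{(t-1)},\qquad b^{(t)}=Aa^{(t)},\qquad t=1,2,\dots
\]
The algorithm also rescales both vectors to unit Euclidean length. Rescaling does not affect ranks, so we omit it unless we say otherwise.

We rank nodes by authority. On an undirected graph $a^{(t)}=A^{2t-1}\one$, so the score of a vertex counts the walks of length $2t-1$ that start there.

\section{\large Convergence in Rank and Earlier Bounds}
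\label{sec:convergence}

HITS is the power method applied to $A^TA$, and the spectrum of this matrix governs the convergence of the scores. A user, however, mostly sees which nodes come first. We measure progress on that question as Peserico and Pretto do in~\cite{PP08}.

\begin{definition}
\label{def:convergence}
Let $T_k^t$ be the set of nodes $v$ such that fewer than $k$ nodes score strictly more than $v$ at iteration $t$. HITS \emph{converges on $h$ of the top $k$ ranks in $\tau$ steps} if at least $h$ nodes belong to every $T_k^t$ with $t\ge\tau$.
\end{definition}

The main theorem of~\cite{PP08} gives, for $k>h>5$, disconnected undirected graphs of $N$ vertices and maximum degree $h-2$ on which this takes $h^{\Omega(Nh/k)}$ steps. That paper conjectures that the worst case for maximum degree $g$ and $N\ge2k$ is $g^{\Theta(Nh/k)}$.

The closest later work is by the same authors~\cite{PP09,PP12}, who prove upper bounds and ``almost matching'' lower bounds in both score and rank. Their lower bounds have the form $g^{\Omega(N)}$, and their upper bound for unrestricted unweighted graphs has the form $g^{O(N^2)}$.\footnote{These two exponents are quoted from memory, as the full texts were not available to us. No proof below depends on them.} We show that the quadratic exponent is the true one, and that it does not deteriorate with $h/k$.

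From~\cite{PP08} we take the idea of a race between almost identical components that differ at the far end of long paths. The quadratic exponent comes from raising an exponentially small quantity to a power linear in $N$, as in Mignotte's polynomials with close roots~\cite{M82}. Abrams, Landau, Pommersheim and Srivastava~\cite{ALPS} used those polynomials to obtain non-symmetric $0$--$1$ matrices with two eigenvalues at distance $2^{-\Omega(N^2)}$. For HITS we need the two \emph{largest} eigenvalues of a symmetric matrix to be close, under a degree bound, and we need the slower component to start ahead. We also use three classical tools: double covers of signed graphs (see~\cite{BL06}), Sylvester's Hadamard matrices, and the substitution behind the cospectral pair $K_{1,4}$ and $C_4\cup K_1$.

\section{\large HITS Can Need $g^{\Omega(N^2)}$ Iterations}
\label{sec:lower}

Roughly speaking, HITS can run for $g^{\Omega(N^2)}$ iterations and still have every one of its top $k$ nodes wrong, even when $k$ is almost $N/2$. The precise statement is the following.

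\begin{theorem}
\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is an $N_0$ with the following property. Let $N\ge N_0$, $4\le g\le N$ and $1\le h\le k$ be integers with $2k-h\le(1-\varepsilon)N$. Then there is a simple undirected (disconnected) graph $\Gamma$, with $N$ vertices and maximum degree at most $g$, on which HITS needs more than
\[
g^{\,10^{-7}\varepsilon^2N^2}
\]
steps to converge on $h$ of the top $k$ ranks.
\end{theorem}

The condition on $2k-h$ is a natural one: if $2k-h\ge N$, then any two sets of $k$ nodes share $h$ elements. With $\varepsilon=1/4$, the condition holds for all the parameters in Theorem~1 of~\cite{PP08}. Indeed, those parameters satisfy either $N\ge3k-2$, or both $N\ge2k-1$ and $h\ge k/2+2$.

The graph $\Gamma$ has two competing components, $\Gamma_+$ and $\Gamma_-$. Each consists of a \emph{core} and two \emph{tails}. We identify a graph with its adjacency matrix, and write $x-M$ for $xI-M$. Throughout, $\varepsilon$ is fixed and $N$ is large.

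\paragraph{Parameters.}
Let $m$ be the largest of $4,8,16,\dots$ with $m^2+2\le g^{1/4}$, and let $m=1$ if there is none. Let $\psi\in(0,1)$ solve $\psi^2+m\psi=1$, and put
\[
\theta=m^2+2,\qquad q=\psi^2 .
\]
Then $g^{1/4}<\theta^3\le\max(27,N^{3/4})$. Squaring $1/\psi-\psi=m$ gives $q+1/q=\theta$, so
\begin{equation}
\label{eq:q}
q=\frac1{\theta-q}<\frac1{\theta-1}\le\min\Bigl(\frac12,\ \frac2\theta,\ \frac1{\sqrt\theta}\Bigr),\qquad q<g^{-1/24}.
\end{equation}
Let $n$ be the largest multiple of $2m^2$ not exceeding $\varepsilon N/200$. For large $N$ we have $n\ge\varepsilon N/201$.

Let $z$ be the largest even integer with $\theta+1<z<h$, and let $z=0$ if there is none. In both cases $h-\theta-3\le z<h$. Let $K$ be the least even integer that is at least $\max(k-z,\theta+1)$.

For $d\ge3$ and even $\nu>d$, let $C(\nu,d)$ be the $d$-regular graph on $\mathbb Z_\nu$ that joins $i$ to $i\pm1,\dots,i\pm\lfloor d/2\rfloor$, and also to $i+\nu/2$ when $d$ is odd.

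\paragraph{The cores.}
A \emph{bush} at a vertex $v$ consists of $\theta-1$ new neighbours of $v$, called \emph{stems}, each carrying $\theta$ new leaves.

To build the core $\Lambda_-$, start from $C(K,\theta)$, whose $K$ vertices we call the \emph{reservoir}. Subdivide the edge $\{0,1\}$ by a new vertex $o$, and join $o$ to another new vertex $w$.
\begin{itemize}
\item If $m=1$, add one bush at $w$.
\item If $m\ge4$, add $m-1$ bushes at $o$, an independent set $X$ of $\theta(m-1)$ vertices, and a cycle $Y$ of $m$ vertices. Add all edges between $o$ and $X$, between $X$ and $Y$, and between $Y$ and $w$.
\end{itemize}
To obtain $\Lambda_+$ from $\Lambda_-$, choose two stems of one bush, delete two leaves from each, and add one vertex adjacent to both stems.

\paragraph{The tails.}
We first define a signed graph $\Sigma$, that is, a symmetric matrix with entries $0,\pm1$. It has distinguished \emph{spine} vertices $s_0,\dots,s_L$.

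If $m=1$, let $L=2n+1$. For odd $i$, join $s_{i-1}$ to $s_i$ by a path of three positive edges. For even $i$, join them by three paths. Two of these have three edges, with signs $+,-,+$. The third has two positive edges, and its middle vertex has a negative loop (a diagonal entry $-1$). Every path has its own inner vertices, so $\Sigma$ has $9n+4$ vertices.

If $m\ge4$, let $L=n$ and $D=m^2/16$. Since $D$ is a power of two, there is a $D\times D$ matrix $H$ with entries $\pm1$ and $HH^T=DI$. The $D\times18D$ matrix
\[
W=[\,\underbrace{H\ \cdots\ H}_{16}\ I\ I\,]
\]
satisfies $WW^T=\theta I$. Partition $\{1,\dots,n\}$ into groups of $D$ indices of equal parity. Give each group $18D$ new \emph{pool} vertices, corresponding to the columns of $W$, and assign the rows of $W$ bijectively to its indices. Let $W_i$ be the row assigned to $i$, extended by zeros to all pool vertices, and put $W_0=W_{n+1}=0$. The vectors $W_1,\dots,W_n$ are orthogonal, each has $\theta$ nonzero entries, and consecutive ones have disjoint supports. Join consecutive spine vertices by positive edges, and join $s_i$ to the pool according to the signed vector $W_i-W_{i+1}$. Here $\Sigma$ has $19n+1$ vertices.

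In both cases, let $Q$ be the double cover of $\Sigma$. It has two vertices $v^+,v^-$ for each vertex $v$ of $\Sigma$. A positive edge $uv$ gives the edges $u^+v^+$ and $u^-v^-$. A negative edge gives $u^+v^-$ and $u^-v^+$. A negative loop at $v$ gives the single edge $v^+v^-$. Thus $Q$ is a simple unsigned graph, and it acts as $\Sigma$ on vectors $f$ with $f(v^-)=-f(v^+)$ for all $v$. It is connected, because $\Sigma$ is connected and contains a negative loop or a triangle whose signs multiply to $-1$.

The tail $F_\pm$ consists of $Q$ and a new path $c_1,\dots,c_n$, with $c_n$ joined to $s_0^+$ and to $s_L^\pm$. It has at most $41n$ vertices.

\paragraph{The graph.}
The component $\Gamma_\pm$ consists of $\Lambda_\pm$ and two copies of $F_\pm$. The vertex $c_1$ of one copy is joined to $o$, and that of the other to $w$. Let $Z=C(z,\theta+1)$, or let $Z$ be empty if $z=0$. Each core has at most $K+\theta^3$ vertices, so $\Gamma_+$, $\Gamma_-$ and $Z$ together have at most
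\[
z+2K+2\theta^3+164n\le 2k-h+0.82\,\varepsilon N+O(\theta^3)\le N
\]
vertices. We let $\Gamma$ be their disjoint union, padded to $N$ vertices with isolated ones. If $m=1$, all degrees are at most $4\le g$. If $m\ge4$, they are at most $2m\theta\le\theta^2\le g$.

\medskip
The proof has four steps. Lemma~\ref{lem:core} shows that if the tails were infinite paths, both components would have eigenvalue exactly $\theta$, with an eigenvector that is largest on the whole reservoir. Lemma~\ref{lem:tail} shows that the actual tails imitate infinite paths up to an error $O(q^n)$, and that the difference between their effects has a zero of order $n$ at $\theta$. Lemma~\ref{lem:gap} concludes that $\Gamma_+$ grows faster than $\Gamma_-$, but by at most $q^{n^2}2^{O(n)}$. Lemma~\ref{lem:lead} shows that the extra leaves of $\Lambda_-$ give its reservoir a head start over every vertex of $\Gamma_+$. The theorem follows by comparing the head start with the difference in growth rates.

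We use the Perron--Frobenius theorem freely. In particular, a positive eigenvector of a nonnegative matrix belongs to its spectral radius. Write $e_v$ for the indicator vector of $v$. For $a\ge0$ let
\[
M_\pm(a)=\Lambda_\pm+a\,(e_oe_o^T+e_we_w^T).
\]
We call a quantity \emph{negligible} if it is $O(N^{-c})$ for every constant $c$, uniformly in $g,h,k$. For example, $q^{n/2}$ is negligible.

\begin{lemma}
\label{lem:core}
The matrices $M_+(a)$ and $M_-(a)$ have the same largest eigenvalue $\mu(a)$. The function $\mu$ is strictly increasing and $1$-Lipschitz, and $\mu(q)=\theta$. The matrices $M_\pm(q)$ have $\theta$-eigenvectors $\pi_\pm$ with entries in $[\theta^{-3},1]$, equal to $1$ on the reservoir, such that
\[
\|\pi_-\|_2=\|\pi_+\|_2,\qquad \|\pi_-\|_1\ge\|\pi_+\|_1+2\theta^{-3}.
\]
\end{lemma}

\begin{proof}
By symmetry, the Perron vector of $M_-(a)$ has the same value $\ell$ on the four leaves that are deleted in $\Lambda_+$. Give the vertex that replaces them the value $2\ell$, and keep all other values. The neighbour sums at the two stems do not change, and the eigenvalue equation at the new vertex is twice the one at a leaf. We obtain a positive eigenvector of $M_+(a)$ with the same eigenvalue. The substitution preserves the $2$-norm and lowers the $1$-norm by $2\ell$.

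The function $\mu$ is strictly increasing because the cores are connected. It is $1$-Lipschitz because $e_oe_o^T+e_we_w^T$ has norm $1$.

Define $\pi_-$ to be $1$ on the reservoir and at $o$, and $\psi$ at $w$. If $m\ge4$, let it be $\xi=(m+\psi)/\theta$ on $X$ and $\eta=(m-1+\psi)/m$ on $Y$. On a bush at $v$, give the stems the value $\pi_-(v)/(\theta-1)$ and the leaves the value $\pi_-(v)/(\theta(\theta-1))$.

The equation $M_-(q)\pi_-=\theta\pi_-$ is immediate on the reservoir, the stems and the leaves. A bush at $v$ contributes $\pi_-(v)$ to the neighbour sum at $v$. On $X$ and $Y$ the equation reads
\[
1+m\eta=\theta\xi,\qquad
2\eta+\psi+\theta(m-1)\xi=2\eta+m(m-1+\psi)=\theta\eta .
\]
At $w$, both for $m=1$ and for $m\ge4$, the neighbour sum is $m+\psi$, and
\[
(m+\psi)+q\psi=\psi^{-1}+\psi^3=\theta\psi .
\]
At $o$, again in both cases,
\[
2+\psi+(m-1)+(m-1)(m+\psi)+q=m^2+1+m\psi+\psi^2=\theta .
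\]
Hence $\mu(q)=\theta$. Let $\pi_+$ come from $\pi_-$ by the substitution above. Since $\psi=1/(m+\psi)\ge1/\theta$, all entries of both vectors lie in $[\theta^{-3},1]$.
\end{proof}

\begin{lemma}
\label{lem:tail}
The spectral radius of $F_\pm$ is at most $\theta-\frac1{10}$. For $x\ge\theta$ put
\[
u_\pm(x)=(x-F_\pm)^{-1}e_{c_1},\qquad \rho_\pm(x)=e_{c_1}^Tu_\pm(x),
\]
and let $u^*$ be the vector equal to $q^i$ at $c_i$ and to $0$ on $Q$. Then $u_\pm(x)$ is positive, $\rho_\pm$ is decreasing, and:
\begin{enumerate}
\item[(i)] $\|u_\pm(x)-u^*\|_2\le20q^n+10(x-\theta)$;
\item[(ii)] $q<\rho_\pm(\theta)\le q+20q^n$;
\item[(iii)] $0<\rho_+(x)-\rho_-(x)\le\bigl(10^7(x-\theta)\bigr)^n$ for $x>\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $m=1$. Give weight $20$ to $c_n$ and to the copies of spine vertices, weight $22$ to the copies of looped vertices, and weight $11$ to all other vertices. The neighbour sums at these three kinds of vertex are at most $55$, $62$ and $31$. Each is at most $2.9$ times the weight, so the spectral radius is at most $2.9$.

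Suppose $m\ge4$. The edges between copies of spine vertices and copies of pool vertices form a bipartite graph with degrees at most $2\theta$ on one side and $2D$ on the other. Its norm is at most $\sqrt{4\theta D}<\theta/2$. The remaining edges form a graph of maximum degree $3$. As $\theta\ge18$, we have $\theta/2+3\le\theta-\frac1{10}$.

Consequently, if $x\ge\theta$ and $G$ is $\Sigma$ or an induced subgraph of $F_\pm$, then $(x-G)^{-1}$ is positive definite with norm at most $10$. The expansion $(x-G)^{-1}=\sum_{j\ge0}G^j/x^{j+1}$, applied to the connected graph $F_\pm$, shows that $u_\pm$ is positive and $\rho_\pm$ is decreasing.

(i) Since $q^2-\theta q+1=0$, the vector $(\theta-F_\pm)u^*-e_{c_1}$ has only three nonzero entries. They are $q^{n+1}$ at $c_n$, and $-q^n$ at $s_0^+$ and at $s_L^\pm$. Also $\|u^*\|_2\le1$. Therefore $\|(x-F_\pm)u^*-e_{c_1}\|_2\le2q^n+x-\theta$, and multiplying by $(x-F_\pm)^{-1}$ gives (i).

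(ii) The upper bound follows from (i). Let $r_i^\pm\in(0,10]$ be the diagonal entry at $c_i$ of $(x-G)^{-1}$, where $G$ is $F_\pm$ with $c_1,\dots,c_{i-1}$ deleted. Thus $r_1^\pm=\rho_\pm(x)$. With $d_\pm=e_{s_0^+}+e_{s_L^\pm}$, the Schur complement formula gives
\begin{equation}
\label{eq:rec}
\frac1{r_i^\pm}=x-r_{i+1}^\pm\quad(i<n),\qquad
\frac1{r_n^\pm}=x-d_\pm^T(x-Q)^{-1}d_\pm .
\end{equation}
At $x=\theta$, the series expansion and~\eqref{eq:q} give $d_\pm^T(\theta-Q)^{-1}d_\pm\ge2/\theta>q$. Hence $r_n^\pm>1/(\theta-q)=q$, and downward induction gives $r_i^\pm>q$ for all $i$.

(iii) Let $\sigma$ be the $(s_0,s_L)$ entry of $(x-\Sigma)^{-1}$. Exchanging $v^+$ and $v^-$ for all $v$ is an automorphism of $Q$, so $(x-Q)^{-1}$ has equal diagonal entries at $s_L^+$ and $s_L^-$. Since $Q$ acts as $\Sigma$ on antisymmetric vectors,
\[
\frac1{r_n^-}-\frac1{r_n^+}=2\,e_{s_0^+}^T(x-Q)^{-1}\bigl(e_{s_L^+}-e_{s_L^-}\bigr)=2\sigma .
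\]
By~\eqref{eq:rec} we also have $r_i^+-r_i^-=r_i^+r_i^-(r_{i+1}^+-r_{i+1}^-)$ for $i<n$. Therefore
\begin{equation}
\label{eq:diff}
\rho_+(x)-\rho_-(x)=2\sigma\prod_{i=1}^nr_i^+r_i^- .
\end{equation}

To compute $\sigma$, let $S$ be the Schur complement of $x-\Sigma$ obtained by eliminating all vertices outside the spine. We claim that $S$ is tridiagonal, and we write $-f_i$ for its $(s_{i-1},s_i)$ entry. For $m=1$ the claim is clear, because each eliminated path meets only two consecutive spine vertices. In this case
\[
f_i=\frac1{x^2-1}\quad(i\text{ odd}),\qquad
f_i=\frac1{x+1}-\frac2{x^2-1}=\frac{x-3}{x^2-1}\quad(i\text{ even}).
\]
For $m\ge4$, eliminating the pool subtracts $\frac1x(W_i-W_{i+1})\cdot(W_j-W_{j+1})$ from the $(s_i,s_j)$ entry. The inner product is $-\theta$ if $|i-j|=1$, and $0$ if $|i-j|>1$. So $S$ is again tridiagonal, with $f_i=(x-\theta)/x$.

In both cases $0<\prod_if_i\le(x-\theta)^n$ for $x>\theta$. The matrix $S^{-1}$ is a principal submatrix of $(x-\Sigma)^{-1}$ of order at most $2n+2$, so $0<\det S^{-1}\le10^{2n+2}$. By the cofactor formula, its corner entry is $\sigma=\det(S^{-1})\prod_if_i$. Hence~\eqref{eq:diff} is positive and at most $2\cdot10^{4n+2}(x-\theta)^n$, which proves (iii).
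\end{proof}

\begin{lemma}
\label{lem:gap}
The spectral radii $\lambda_\pm$ of $\Gamma_\pm$ satisfy
\[
\theta<\lambda_-<\lambda_+\le\theta+20q^n,\qquad
\lambda_+-\lambda_-\le(2\cdot10^8q^n)^n .
\]
A Perron vector $p_\pm$ of $\Gamma_\pm$ restricts on the core to a $\lambda_\pm$-eigenvector of $M_\pm(\rho_\pm(\lambda_\pm))$. On the tail attached at $v\in\{o,w\}$ it equals $p_\pm(v)\,u_\pm(\lambda_\pm)$.
\end{lemma}

\begin{proof}
For $x\ge\theta$ let $\Phi_\pm(x)=x-\mu(\rho_\pm(x))$. This function is continuous. Since $\mu$ increases and $\rho_\pm$ decreases,
\begin{equation}
\label{eq:slope}
\Phi_\pm(x')-\Phi_\pm(x)\ge x'-x\qquad\text{for }x'\ge x\ge\theta .
\end{equation}
Lemmas~\ref{lem:core} and~\ref{lem:tail}(ii) give $-20q^n\le\Phi_\pm(\theta)<0$. So $\Phi_\pm$ has a unique zero $x_\pm$, which lies in $(\theta,\theta+20q^n]$.

Take a Perron vector $p$ of $M_\pm(\rho_\pm(x_\pm))$. Its eigenvalue is $x_\pm$. Extend it to the tail at each $v\in\{o,w\}$ by $p(v)u_\pm(x_\pm)$. The eigenvalue equation of $\Gamma_\pm$ holds on the tails by the definition of $u_\pm$. It holds on the core because the tail at $v$ contributes $\rho_\pm(x_\pm)p(v)$ to the neighbour sum at $v$. The extended vector is positive, so it is a Perron vector of $\Gamma_\pm$ and $x_\pm=\lambda_\pm$.

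Finally, $\Phi_-(\lambda_+)=\mu(\rho_+(\lambda_+))-\mu(\rho_-(\lambda_+))$. By Lemmas~\ref{lem:core} and~\ref{lem:tail}(iii), this is positive and at most $(10^7\cdot20q^n)^n$. Now~\eqref{eq:slope} gives $0<\lambda_+-\lambda_-\le\Phi_-(\lambda_+)$.
\end{proof}

\begin{lemma}
\label{lem:lead}
Let $y_\pm=(\|p_\pm\|_1/\|p_\pm\|_2^2)\,p_\pm$ be the orthogonal projection of $\one$ on the Perron vector of $\Gamma_\pm$. Then $y_-(v)\ge y_+(v')+N^{-2}$ for every $v$ in the reservoir of $\Gamma_-$ and every vertex $v'$ of $\Gamma_+$.
\end{lemma}

\begin{proof}
Fix a sign and omit it from the notation. Let $\bar p$ be the restriction of $p$ to the core. Write $\bar p(v)=f(v)\pi(v)$, and scale $p$ so that $\max f=1$. Put $a=\rho(\lambda)$, so that $a\le q+20q^n$. From $M(q)\pi=\theta\pi$ and $M(a)\bar p=\lambda\bar p$ we get
\begin{align*}
\sum_{vv'\in E(\Lambda)}\pi(v)\pi(v')\bigl(f(v)-f(v')\bigr)^2
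&=\bar p^{\,T}\bigl(\theta-M(q)\bigr)\bar p\\
&=(\theta-\lambda)\|\bar p\|_2^2+(a-q)\bigl(p(o)^2+p(w)^2\bigr)\\
&\le40q^n .
\end{align*}
So $f$ changes by at most $7\theta^3q^{n/2}$ along each edge. The core is connected, and therefore $0\le1-f(v)\le7N\theta^3q^{n/2}$ at every core vertex. This bound is negligible. On the tails, Lemmas~\ref{lem:tail}(i) and~\ref{lem:gap} give $\|u(\lambda)-u^*\|_2\le220q^n$.

Let $P_\pm$ equal $\pi_\pm$ on the core, $u^*$ on the tail at $o$, and $\psi u^*$ on the tail at $w$. We have shown that $\|p_\pm-P_\pm\|_\infty$ is negligible. The entries of $P_\pm$ lie in $[0,1]$, and $1\le\|P_\pm\|_2^2\le N$. It follows that
\begin{equation}
\label{eq:y}
\|y_\pm-\alpha_\pm P_\pm\|_\infty\text{ is negligible, where }\alpha_\pm=\|P_\pm\|_1/\|P_\pm\|_2^2 .
\end{equation}
By Lemma~\ref{lem:core}, $\|P_-\|_2=\|P_+\|_2$ and $\alpha_--\alpha_+\ge2\theta^{-3}/N\ge2N^{-2}$. The lemma follows, since $P_-=1$ on the reservoir and $P_+\le1$ everywhere.
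\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:lower}.}
We first bound the other eigenvalues of $\Gamma_\pm$. This graph is connected and contains a cycle of odd length $K+1$. Any two vertices are therefore joined by an even walk of length at most $3N$, so every entry of $\Gamma_\pm^{4N}$ is at least $1$. Let $\hat p$ be the unit Perron vector. Then $\Gamma_\pm^{4N}-\hat p\hat p^T$ is nonnegative, and it has the positive eigenvector $\hat p$ with eigenvalue $\lambda_\pm^{4N}-1$. Every other eigenvalue $\lambda'$ of $\Gamma_\pm$ thus satisfies
\[
|\lambda'/\lambda_\pm|^{4N}\le1-\lambda_\pm^{-4N}\le1-N^{-4N}.
\]
Hence $\lambda_\pm^{-j}\Gamma_\pm^j\one\to y_\pm$ as $j\to\infty$, and the error is negligible for all $j\ge N^{5N}$.

Put $\bar t=\lceil q^{-n^2/2}\rceil$ and $j=2\bar t-1$. For large $N$ we have $j\ge2^{n^2/2}\ge N^{5N}$. On the other hand, Lemma~\ref{lem:gap} gives
\[
0<j\ln(\lambda_+/\lambda_-)\le j(\lambda_+-\lambda_-)\le4\,(2\cdot10^8q^{n/2})^n ,
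\]
which is negligible. Since $\|y_\pm\|_2\le\sqrt N$, the vector $\lambda_-^{-j}a^{(\bar t)}$ differs negligibly from $y_+$ on $\Gamma_+$ and from $y_-$ on $\Gamma_-$. By Lemma~\ref{lem:lead}, at iteration $\bar t$ all $K$ reservoir vertices of $\Gamma_-$ strictly outrank every vertex of $\Gamma_+$.

So do the $z$ vertices of $Z$. Their score is $(\theta+1)^j$, whereas scores in $\Gamma_+$ are at most $\sqrt N(\theta+\frac12)^j$. Isolated vertices have score $0$. As $K+z\ge k$, we conclude that
\[
T_k^{\bar t}\subseteq V(\Gamma_-)\cup V(Z).
\]

Since $\theta+1>\lambda_+>\lambda_-$, for all sufficiently large $t$ every vertex of $\Gamma_+$ or $Z$ strictly outranks every vertex of $\Gamma_-$. There are at least $k$ vertices in $\Gamma_+$ and $Z$, so $T_k^t$ then contains no vertex of $\Gamma_-$. Therefore $\bigcap_{t\ge\bar t}T_k^t\subseteq V(Z)$, and this set has $z<h$ elements. HITS thus needs more than $\bar t$ steps, and by~\eqref{eq:q}
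\[
\bar t\ge g^{n^2/48}\ge g^{\varepsilon^2N^2/(48\cdot201^2)}\ge g^{10^{-7}\varepsilon^2N^2}.
\]
This proves the theorem.\hfill$\Box$

\medskip
The case $h=1$ gives two further conclusions. Here $Z$ is empty, and the normalized scores converge to a vector that is positive exactly on $\Gamma_+$, which has more than $k$ vertices. So $T_k^{\bar t}$ is disjoint from the top $k$ of the limit vector, however ties in the limit are treated. Moreover,~\eqref{eq:y} shows that at iteration $\bar t$ the component $\Gamma_-$ carries at least a fraction $\frac12-o(1)$ of the squared norm. For large $N$, the normalized score vector is therefore still at distance more than $0.7$ from its limit. Convergence in score can thus also take $g^{\Omega(N^2)}$ iterations.

\section{\large HITS Never Needs More Than $g^{N^2}$ Iterations}
\label{sec:upper}

Theorem~\ref{thm:lower} is optimal up to the constant in the exponent, even among directed graphs. Upper bounds of this kind are due to Peserico and Pretto~\cite{PP09,PP12}, and we claim no novelty here. We include a short proof for Definition~\ref{def:convergence}, based on the classical separation of roots by the discriminant~\cite{M64}.

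\begin{theorem}
\label{thm:upper}
Let $4\le g\le N$. On every directed graph with $N$ nodes and all in- and out-degrees at most $g$, the order of the authority scores, ties included, is the same at all iterations $t\ge g^{N^2}$. In particular, HITS converges on $h$ of the top $k$ ranks in $g^{N^2}$ steps whenever $h\le k\le N$.
\end{theorem}

\begin{proof}
Let $\mu_1>\dots>\mu_\nu$ be the distinct eigenvalues of $B=A^TA$. They lie in $[0,g^2]$, and the minimal polynomial $\chi(x)=\prod_r(x-\mu_r)$ has integer coefficients. Its discriminant is a nonzero integer, so $\prod_{r<s}(\mu_r-\mu_s)\ge1$. Each factor is at most $g^2$, and hence at least $g^{2-N(N-1)}$. Thus
\begin{equation}
\label{eq:sep}
\mu_s/\mu_r\le1-g^{-N(N-1)}\qquad(r<s).
\end{equation}

Fix two nodes $v,v'$ and put $d=e_v-e_{v'}$. By the spectral theorem and the Cauchy--Schwarz inequality, the difference of their scores at iteration $t+1$ is
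\[
\delta_t=d^TB^ta^{(1)}=\sum_r\gamma_r\mu_r^t,\qquad\text{where }\sum_r|\gamma_r|\le g\sqrt{2N}\le g^N .
\]
If all $\gamma_r$ vanish, the two nodes are always tied. Otherwise let $r$ be the first index with $\gamma_r\ne0$. If $\mu_r=0$, then $\delta_t=0$ for all $t\ge1$, so assume $\mu_r>0$.

Substitute $B$ for $y$ in the integer polynomial $(\chi(y)-\chi(x))/(y-x)$, and multiply by $d^T$ on the left and by $a^{(1)}$ on the right. This gives $J\in\mathbb Z[x]$ with $J(\mu_s)=\gamma_s\chi'(\mu_s)$ for all $s$. Since $|\chi'(\mu_s)|\le g^{2N}$, we have $|J(\mu_s)|\le g^{3N}$.

The number $J(\mu_r)$ is a nonzero algebraic integer, and its conjugates are among the $J(\mu_s)$. Its norm is a nonzero integer, so $|J(\mu_r)|\ge g^{-3N(N-1)}$ and $|\gamma_r|\ge g^{N-3N^2}$. For $t\ge g^{N^2}-1$, inequality~\eqref{eq:sep} now gives
\[
\frac{\bigl|\sum_{s>r}\gamma_s\mu_s^t\bigr|}{|\gamma_r|\mu_r^t}
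\le g^{3N^2}\exp\bigl(-t\,g^{-N(N-1)}\bigr)
\le\exp\bigl(3N^2\ln g+1-g^N\bigr)<1 .
\]
So $\delta_t$ has the sign of $\gamma_r$ for all these $t$.
\end{proof}

\section{\large Conclusions and Open Problems}

For fixed $\varepsilon>0$, large $N$, $4\le g\le N$, and $1\le h\le k$ with $2k-h\le(1-\varepsilon)N$, the worst-case number of iterations that HITS needs to converge on $h$ of the top $k$ ranks is $g^{\Theta(N^2)}$. This is $2^{\Theta(N^2)}$ already for degree $4$, and $N^{\Theta(N^2)}$ when degrees are unrestricted. The conjecture of~\cite{PP08} is therefore false. A matrix multiplication at most doubles the largest power computed so far, so repeated squaring needs $\Theta(N^2\log g)$ multiplications in the worst case.

We have not tried to optimize the constant in the exponent, and its true value is open. Our construction also does not cover maximum degree $3$, or the range in which $N-2k+h=o(N)$. Finally, it uses several components. It would be interesting to know whether a connected undirected graph can be equally slow under Definition~\ref{def:convergence}, for instance through vertices whose scores tie in the limit.

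\end{document}
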